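# Energy Beamforming and User Ordering for Asynchronous Multiuser MIMO Wireless Powered Communication Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an asynchronous multiple-input multiple-output (MIMO) wireless powered communication network (WPCN), each user stops harvesting energy at its own time. The existing sum rate design fixes the order of these times and prescribes one energy beam per phase. We first prove that, with optimized time durations, a phase needs no more beams than the downlink rank of the user whose harvesting ends with it. This bound is attained on an open set of channels, where the single-beam rule fails. We then optimize over all user orders. A deterministic algorithm achieves a fraction $1-\epsilon$ of the optimum, in time polynomial in the input length times a factor that depends only on $\epsilon$ and on the array sizes of the power beacon and the base station. Exact optimization is NP-hard even for fixed arrays. Unless P = NP, no polynomial-time approximation scheme exists if either array is unbounded. When both arrays have one antenna and only the peak power is limited, sorting the users by increasing gain is optimal.**

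***Index Terms*—Approximation scheme, energy beamforming, user ordering, wireless powered communication networks (WPCNs).**

## I. Introduction

Wireless energy transfer allows devices without a power supply to communicate. In a WPCN, the users collect energy radiated by a power beacon (PB) and spend it on uplink transmission to a base station (BS) [1]–[4].

### A. Related Works and Motivations

In the synchronous protocols of [2] and [3], all users have the same energy harvesting (EH) duration. Lee, Kim, Lee, and Lee [1] allowed different durations in a MIMO WPCN and showed that sum rate maximization is convex once the users are sorted by duration. Their Theorem 1 states that, for given durations, the PB should use a single eigenbeam in each phase and spend its budget as early as possible.

Two questions remain. First, the proof of that theorem needs the largest eigenvalue of a matrix formed from the optimal dual variables to be simple, which is not guaranteed. Indeed, multiuser energy transfer may require several beams, sent together or by time sharing [5]. Second, sorting the users presupposes that their best order is known. With $K$ users, the global optimum is the best of $K!$ convex programs, and we show that a poor order can lose almost half of the rate.

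Ordering has mainly been studied for single-antenna networks. Kang, Ho, and Sun [4] solved the fixed-order problem for time division multiple access (TDMA), and observed in simulations that weak users should transmit first. For a related model with initial batteries, [6] proposed a heuristic and compared it with exhaustive search. NP-hardness was shown in [7] for a different objective, the schedule length with discrete rates. The asynchronous design in [8] prescribes the order from the channel gains. We are not aware of an earlier approximation scheme or hardness result for the model of [1].

### B. Contributions and Organization

Our results are as follows.

1. For every order, some optimal solution has an on–off PB and uses in each phase at most as many beams as the rank of one user's downlink channel. For single-antenna users, this establishes the beam structure of [1, Th. 1] at optimized durations, without any genericity assumption. For multiantenna users, that structure fails on an open set of channels (Theorem 1).
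2. The optimum over all orders has an efficient polynomial-time approximation scheme for fixed PB and BS array sizes. The numbers of users and user antennas are arbitrary (Theorem 2).
3. Unless P = NP, the scheme cannot be made exact, and neither restriction on the arrays can be removed (Theorem 3).
4. The ordering rule observed in [4] is optimal for a single-antenna PB and BS under a peak power constraint alone (Theorem 4).

Section II gives the model and Section III the main results. Section IV treats the TDMA and synchronous protocols, and Section V concludes. The proofs are in the appendices.

Logarithms are natural. The symbols $\|\cdot\|$ and $(\cdot)^\dagger$ denote the spectral norm and the pseudoinverse, and $(x)^+=\max\{x,0\}$.

## II. System Model

We use the model of [1]. The PB, the BS, and each user have $N_P$, $N_B$, and $N_U$ antennas. User $i$ has downlink channel $\mathbf G_i\in\mathbb C^{N_U\times N_P}$, uplink channel $\mathbf H_i\in\mathbb C^{N_B\times N_U}$, and EH efficiency $\eta_i\in(0,1]$. Users with a zero channel matrix are deleted. Put $\mathbf A_i=\eta_i\mathbf G_i^H\mathbf G_i$.

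A *schedule* on the frame $[0,1]$ consists of EH durations $\tau_i$ and piecewise constant covariance matrices $\mathbf Q(t)$ at the PB and $\mathbf S_i(t)$ at the users. We require $\mathbf S_i(t)=\mathbf 0$ for $t<\tau_i$, and

$$\operatorname{tr}\mathbf Q(t)\le P_P,\qquad \int_0^1\operatorname{tr}\mathbf Q\,dt\le P_A,\qquad \int_0^1\operatorname{tr}\mathbf S_i\,dt\le E_i\triangleq\int_0^{\tau_i}\operatorname{tr}(\mathbf A_i\mathbf Q)\,dt .$$

We may assume $0<P_A\le P_P$, where equality means that only the peak power is limited. With successive interference cancellation, the sum rate is

$$R=\int_0^1\Phi\Big(\sum_i\mathbf H_i\mathbf S_i(t)\mathbf H_i^H\Big)dt,\qquad \Phi(\mathbf X)\triangleq\log|\mathbf I+\mathbf X| .$$

The function $\Phi$ is increasing and concave, with $\Phi(\mathbf 0)=0$. Since matrix inversion reverses the semidefinite order, differentiating along $\mathbf Z$ gives

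$$\Phi(\mathbf X+\mathbf Z)-\Phi(\mathbf X)\le\Phi(\mathbf X_0+\mathbf Z)-\Phi(\mathbf X_0)\quad\text{for }\mathbf X\succeq\mathbf X_0\succeq\mathbf 0,\ \mathbf Z\succeq\mathbf 0. \tag{1}$$

Fix an order $\pi$ and label the users so that $\tau_1\le\dots\le\tau_K$. Phase $j$ has length $\delta_j=\tau_j-\tau_{j-1}$, where $\tau_0=0$ and $\tau_{K+1}=1$. By concavity, averaging the covariances within each phase does not reduce the rate. Let $\mathbf W_j$ and $\mathbf V_{ij}$ be the integrals of $\mathbf Q$ and $\mathbf S_i$ over phase $j$. We obtain the convex program of [1]:

$$\text{(P1)}:\quad R_\pi=\max_{\delta_j\ge0,\ \mathbf W_j\succeq\mathbf 0,\ \mathbf V_{ij}\succeq\mathbf 0}\ \sum_{j=2}^{K+1}\delta_j\,\Phi\Big(\frac1{\delta_j}\sum_{i<j}\mathbf H_i\mathbf V_{ij}\mathbf H_i^H\Big)$$

$$\text{s.t.}\quad\sum_{j>i}\operatorname{tr}\mathbf V_{ij}\le\sum_{j\le i}\operatorname{tr}(\mathbf A_i\mathbf W_j),\quad i=1,\dots,K, \tag{2}$$

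$$\operatorname{tr}\mathbf W_j\le P_P\delta_j\ \ (j\le K),\qquad\sum_{j=1}^K\operatorname{tr}\mathbf W_j\le P_A,\qquad\sum_{j=1}^{K+1}\delta_j=1 .$$

A phase of length zero contributes zero rate. Slater's condition holds, so there is no duality gap and optimal multipliers exist [9]. Our target is $R^\star=\max_\pi R_\pi$. In statements on complexity, all input data have rational real and imaginary parts.

## III. Joint Solution for Asynchronous WPCN

### A. Optimal Energy Transmission

Let $\mu_i\ge0$ be optimal multipliers for (2), and set $\mathbf B_j=\sum_{i\ge j}\mu_i\mathbf A_i$.

**Theorem 1:**

*(a) For every order, (P1) has an optimal solution such that, for $j=1,\dots,K$,*

$$\operatorname{tr}\mathbf W_j=P_P\delta_j,\qquad\operatorname{rank}\mathbf W_j\le\operatorname{rank}\mathbf G_j,$$

*and the range of $\mathbf W_j$ lies in the top eigenspace of $\mathbf B_j$. In particular, if $\operatorname{rank}\mathbf G_j=1$, then $\mathbf W_j=P_P\delta_j\mathbf u_j\mathbf u_j^H$ for a suitable unit top eigenvector $\mathbf u_j$ of $\mathbf B_j$.*

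*(b) Let $N\ge2$, $N_P=N_U=N$, $K=N_B=2(N^2-1)$, $\eta_i=1$, and $P_P=2P_A=1$. On a nonempty open set of channels, every optimal solution of (P1), for every order, has $\operatorname{rank}\mathbf W_1=N$.*

*Proof:* See Appendix A.

The reason for (a) is that user $j$ need not wait for energy that it cannot receive. The part of $\mathbf W_j$ that is invisible to this user can be moved to the next phase. Part (b) shows that the rank bound is attained. It also shows that the rank-one statement of [1, Th. 1] fails with positive probability under Rayleigh fading.

### B. Near-Optimal User Ordering

Divide the frame into equal slots $0,\dots,m$. In an *$m$-grid schedule*, all covariances are constant on slots and each user has a *class* $k\in\{1,\dots,m\}$, meaning that $\tau_i=k/(m+1)$.

**Lemma 1:** *For every $m\ge1$, some $m$-grid schedule has rate at least $\frac m{m+1}R^\star$.*

*Proof:* See Appendix B.

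There are still $m^K$ class assignments. We enumerate the classes of only a few users and relax the others. Given $\epsilon\in(0,1)$, define

$$m=\lceil5/\epsilon\rceil,\quad \xi=\frac{P_A}{3m(m+1)N_P},\quad C=3m(m+1)^2N_PN_B,\quad q=m^2N_B^2C,$$

$$\mathbf Y_i=\frac{\xi\operatorname{tr}\mathbf A_i}{N_B}\mathbf H_i\mathbf H_i^H,\qquad f(\mathcal S)=\Phi\Big(\sum_{i\in\mathcal S}\mathbf Y_i\Big),\qquad F=f(\{1,\dots,K\}).$$

Let $\boldsymbol\Omega_l$ denote the integral of $\mathbf Q$ over slot $l$. Let $\mathcal W$ be the finite set of Hermitian tuples $(\boldsymbol\Omega_0,\dots,\boldsymbol\Omega_{m-1})$ whose entries have real and imaginary parts in $(\xi/N_P)\mathbb Z$ and which satisfy

$$\boldsymbol\Omega_l\succeq\xi\mathbf I,\qquad\operatorname{tr}\boldsymbol\Omega_l\le\frac{P_P}{m+1},\qquad\sum_l\operatorname{tr}\boldsymbol\Omega_l\le P_A .$$

For a given tuple, user $i$ harvests $E_{ik}=\sum_{l<k}\operatorname{tr}(\mathbf A_i\boldsymbol\Omega_l)$ if it has class $k$. Introduce matrices $\mathbf U_{ikj}\succeq\mathbf 0$ for $1\le k\le j\le m$, and consider the convex program

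$$\text{(P2)}:\quad\max\ \frac1{m+1}\sum_{j=1}^m\Phi(\mathbf X_j)\quad\text{s.t.}\quad\sum_{k,j}\operatorname{tr}\mathbf U_{ikj}\le1\ \text{ for all } i,$$

$$\text{where}\quad\mathbf X_j=(m+1)\sum_i\sum_{k\le j}E_{ik}\mathbf H_i\mathbf U_{ikj}\mathbf H_i^H .$$

Call a user *split* if it has nonzero matrices for two or more values of $k$. A feasible point without split users is a grid schedule, in which user $i$ of class $k$ has covariance $(m+1)E_{ik}\mathbf U_{ikj}$ in slot $j$. To put a user *in reserve* means to give it class 1 and fix $\mathbf U_{i1j}=\mathbf H_i^\dagger\mathbf H_i/(mN_B)$ for all $j$.

> **Algorithm 1: Joint design over all orders.**
>
> 1. Build disjoint sets $\mathcal S_1,\dots,\mathcal S_m$ in turn. Each starts empty and receives, $q$ times, a not yet selected user that increases its value of $f$ most. Stop selecting if the users run out.
> 2. For every tuple in $\mathcal W$, every $r\in\{1,\dots,m\}$, and every assignment of classes to the selected users outside $\mathcal S_r$:
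>    - Impose these classes, put $\mathcal S_r$ in reserve, and solve (P2) to additive accuracy $F/(m+1)$.
>    - Pass to a solution with the same $\mathbf X_j$ and at most $mN_B^2$ split users, as in Appendix C.
>    - Silence the split users.
> 3. Return the best schedule found.

**Theorem 2:** *For all channels and power budgets, Algorithm 1 returns a feasible schedule with rate at least $(1-\epsilon)R^\star$ and at most $\lceil5/\epsilon\rceil$ distinct EH durations. It solves at most $2^{\operatorname{poly}(N_P,N_B,1/\epsilon)}$ convex programs, a bound independent of $K$, $N_U$, the channels, and the budgets. Its running time is $2^{\operatorname{poly}(N_P,N_B,1/\epsilon)}$ times a polynomial of fixed degree in the input length.*

*Proof:* See Appendix C.

Several ingredients have precedents. The bound on split users is a Shapley–Folkman argument, and sparse fractional solutions were used for determinant maximization in [10]. Enumeration followed by convex relaxation was used for matrix objectives in fixed dimension in [11]. Disjoint greedy sets appear in robust submodular maximization [12]. Here, sacrificing one such set provides a received covariance in every uplink slot against which each split user is negligible, at every signal-to-noise ratio.

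### C. Hardness of User Ordering

With one BS antenna, the dual of (P1) reduces to a recursion. Let $\varphi(\mu)=\sup_{p\ge0}\{\log(1+p)-\mu p\}$. It equals $\mu-1-\log\mu$ on $(0,1]$ and vanishes for $\mu\ge1$. Let $\chi:[0,\infty)\to(0,1]$ be the inverse of its restriction to $(0,1]$, and set $\chi(y)=1$ for $y<0$.

**Lemma 2:** *Let $N_B=1$, $P_A=P_P$, and $\bar{\mathbf A}_i=P_P\|\mathbf H_i\|^2\mathbf A_i$. For an order $\pi$ and a number $w>0$, define*

$$\mathbf M_{K+1}=\mathbf 0,\qquad\mathbf M_j=\mathbf M_{j+1}+\chi(w-\|\mathbf M_{j+1}\|)\,\bar{\mathbf A}_j . \tag{3}$$

*Then $R_\pi\le w$ if and only if $\|\mathbf M_1\|\le w$.*

*Proof:* See Appendix D.

This is a matrix counterpart of the scalar recursion in [4]. It turns user ordering into the problem of ordering a composition of maps. Exchange arguments and reductions from Partition were applied to compositions of piecewise linear scalar maps in [13].

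**Theorem 3:** *There is a constant $\epsilon_0>0$ such that the following problems are NP-hard, even when $P_A=P_P$:*

*(a) deciding whether $R^\star$ exceeds a given number, for $N_P=3$, $N_U=2$, and $N_B=1$;*

*(b) approximating $R^\star$ within a factor $1-\epsilon_0$, for $N_B=N_U=1$ and unbounded $N_P$;*

*(c) approximating $R^\star$ within a factor $1-\epsilon_0$, for $N_P=N_U=1$ and unbounded $N_B$.*

*Proof:* See Appendix E.

## IV. Conventional WPCN

### A. Time Division Multiple Access

The next result proves the rule that was observed numerically in [4].

**Theorem 4:** *Let $N_P=N_B=1$, $P_A=P_P$, and $\gamma_i=\eta_iP_P\|\mathbf G_i\|^2\|\mathbf H_i\|^2$. An order is optimal if and only if $\gamma_1\le\dots\le\gamma_K$. The same holds when the uplink is restricted to TDMA.*

*Proof:* See Appendix F.

### B. Synchronous Methods

Let $R_{\rm syn}$ be the optimum with equal EH durations, as in [3].

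**Proposition 1:** *Every order satisfies $R_\pi\ge R_{\rm syn}\ge R^\star/2$. The infimum of $R_\pi/R^\star$ over all networks and orders is $1/2$.*

*Proof:* See Appendix B.

Thus, solving (P1) for an arbitrary order has the same worst-case guarantee as the synchronous protocol. Theorem 2 raises this guarantee from $1/2$ to $1-\epsilon$.

## V. Conclusion

We have replaced the single-beam rule for the asynchronous MIMO WPCN by an attained rank bound at optimized durations, and have removed the assumption that the user order is known. The joint problem is NP-hard, but it has an efficient approximation scheme when the PB and BS arrays are fixed. Both arrays must be bounded unless P = NP. The constants in Algorithm 1 are large, so it is a complexity result rather than a practical implementation. Whether the dependence on $1/\epsilon$ can be made polynomial for fixed arrays remains open.

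## Appendix A: Proof of Theorem 1

*Part (a).* Start from an optimal solution. With $\mathbf D_0=\mathbf 0$, form the successive Schur complements

$$\mathbf C_j=\mathbf D_{j-1}+\mathbf W_j,\qquad\mathbf W_j'=\mathbf C_j\mathbf G_j^H(\mathbf G_j\mathbf C_j\mathbf G_j^H)^\dagger\mathbf G_j\mathbf C_j,\qquad\mathbf D_j=\mathbf C_j-\mathbf W_j' .$$

Then $\mathbf W'_j=\mathbf C_j^{1/2}\boldsymbol\Pi_j\mathbf C_j^{1/2}$, where $\boldsymbol\Pi_j$ is the orthogonal projector onto the range of $\mathbf C_j^{1/2}\mathbf G_j^H$. By induction, $\mathbf W_j'$ and $\mathbf D_j$ are positive semidefinite, $\operatorname{rank}\mathbf W'_j\le\operatorname{rank}\mathbf G_j$, and $\mathbf G_j\mathbf D_j=\mathbf 0$. Moreover,

$$\sum_{l\le j}\mathbf W_l'=\sum_{l\le j}\mathbf W_l-\mathbf D_j .$$

Hence every user harvests the same energy as before, and the PB spends no more.

Put $\delta_j'=\operatorname{tr}\mathbf W_j'/P_P$ for $j\le K$. Taking traces above gives $\tau_j'\le\tau_j$, so the original uplink functions $\mathbf S_i(t)$ remain feasible. Averaging them over the new phases yields an optimal solution with the stated traces and ranks.

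This solution maximizes the Lagrangian for (2) subject to the remaining constraints. There, $\mathbf W_j$ enters the objective through $\operatorname{tr}(\mathbf B_j\mathbf W_j)$ and, apart from semidefiniteness, is constrained only through its trace. Its range therefore lies in the top eigenspace of $\mathbf B_j$.

*Part (b).* Take a basis $\mathbf Z_1,\dots,\mathbf Z_{N^2-1}$ of the traceless Hermitian matrices with $\|\mathbf Z_l\|\le1/2$. Let the $\mathbf A_i$ be the $K$ matrices $\mathbf I\pm\mathbf Z_l$. Set $\mathbf G_i=\mathbf A_i^{1/2}$ and $\mathbf H_i=\mathbf e_i\mathbf e_1^H$, so that the uplinks are orthogonal scalar channels.

For any schedule, put $\mathbf W=\int_0^1\mathbf Q\,dt$ and $s=\operatorname{tr}\mathbf W\le1/2$. At least $(s-\tau_i)^+$ units of energy are radiated after $\tau_i$, and $\mathbf A_i\succeq\mathbf I/2$. Hence

$$E_i\le\operatorname{tr}(\mathbf A_i\mathbf W)-\tfrac12(s-\tau_i)^+ .$$

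Let $c=\log2-\frac12\in(0,\frac14)$. We have $\log(1+p)\le c+p/2$, with equality only at $p=1$. Since $\sum_i\mathbf A_i=K\mathbf I$,

$$R\le\sum_i\Big[c(1-\tau_i)+\frac s2-\frac{(s-\tau_i)^+}4\Big]\le K\Big[c(1-s)+\frac s2\Big]\le\frac K2\log2 .$$

The bound is attained by $\tau_i=1/2$ and $\mathbf W_1=\mathbf I/(2N)$. Conversely, equality forces $\tau_i=s=1/2$ and $E_i=1/2$ for every $i$. Then $\mathbf W=\mathbf W_1$ and $\operatorname{tr}(\mathbf Z_l\mathbf W_1)=0$ for all $l$, so $\mathbf W_1=\mathbf I/(2N)$.

Finally, write $\mathbf V_{ij}=E_i\mathbf U_{ij}$ with $\sum_j\operatorname{tr}\mathbf U_{ij}\le1$. The feasible set of (P1) becomes compact and independent of the channels, and the objective is jointly continuous. Suppose that channels converging to this example had optimal solutions with singular $\mathbf W_1$. A subsequence with a common order would converge to such a solution for the example, which is impossible. ∎

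## Appendix B: Proofs of Lemma 1 and Proposition 1

Take an optimal schedule and put $\alpha=m/(m+1)$. Define

$$\mathbf Q'(t)=\mathbf Q(t/\alpha)\ \text{ on }[0,\alpha],\qquad\mathbf S_i'(t)=\mathbf S_i\Big(\frac{t-(1-\alpha)}\alpha\Big)\ \text{ on }[1-\alpha,1],$$

with both zero elsewhere. Give user $i$ the class $k_i=\max\{1,\lceil m\tau_i\rceil\}$. Then

$$\alpha\tau_i\le\frac{k_i}{m+1}\le\alpha\tau_i+1-\alpha .$$

Thus, the user harvests at least $\alpha E_i$, spends at most $\alpha E_i$, and is silent while harvesting. The rate is $\alpha R^\star$. Averaging within slots proves Lemma 1.

The case $m=1$ gives $R_{\rm syn}\ge R^\star/2$, and a synchronous schedule is feasible for every order.

For tightness, take $N_P=N_U=1$, $P_A=P_P=1$, $\mathbf A_i=1$, and orthogonal uplinks. Let $n$ weak users have power gain $a/n$, and let one strong user have gain $e^a-1$. If the strong user is last, with duration $\tau$, then

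$$R\le a\tau+(1-\tau)\log\frac{e^a}{1-\tau}\le a+1 .$$

If instead it stops at $s\in(0,1/2)$ and the weak users stop at $1-s$, the achievable rate is at least

$$(1-s)(a+\log s)+ns\log\Big(1+\frac{a(1-s)}{ns}\Big).$$

Letting $n\to\infty$, then $a\to\infty$, and then $s\to0$ gives the ratio $1/2$. ∎

## Appendix C: Proof of Theorem 2

*1) Basic bounds.* For a tuple in $\mathcal W$, we have $\xi\operatorname{tr}\mathbf A_i\le E_{ik}\le P_A\operatorname{tr}\mathbf A_i$. So, in the semidefinite order, every user contributes at most $C\mathbf Y_i$ to each $\mathbf X_j$, and a user in reserve contributes at least $\mathbf Y_i$. The reserve setting is feasible because $\operatorname{tr}(\mathbf H_i^\dagger\mathbf H_i)\le N_B$. Putting all users in reserve gives $R^\star\ge mF/(m+1)$, that is,

$$F/(m+1)\le R^\star/m . \tag{4}$$

If user $i$ is never selected, then by (1) its marginal value over $\mathcal S_r$ is at most each of the $q$ increments that built $\mathcal S_r$. Hence

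$$f(\mathcal S_r\cup\{i\})-f(\mathcal S_r)\le F/q\quad\text{for all }r. \tag{5}$$

*2) Some iteration has a large optimum.* Start from the schedule of Lemma 1. Round $(1-\frac1m)\boldsymbol\Omega_l+2\xi\mathbf I$ entrywise to a nearest Hermitian lattice matrix $\boldsymbol\Omega_l'$. The error has Frobenius norm at most $\xi$, so

$$(1-\tfrac1m)\boldsymbol\Omega_l+\xi\mathbf I\preceq\boldsymbol\Omega_l'\preceq(1-\tfrac1m)\boldsymbol\Omega_l+\tfrac1m\cdot3m\xi\mathbf I .$$

The tuple whose matrices all equal $3m\xi\mathbf I$ meets both power budgets, so $(\boldsymbol\Omega'_l)\in\mathcal W$. Each harvested energy retains a fraction $1-1/m$, and by concavity so does the rate.

In the resulting schedule, let $g(\mathcal S)$ be the rate when only the users in $\mathcal S$ transmit, and let $\mathcal K$ be the set of all users. Removing the disjoint sets $\mathcal S_r$ one after another and applying (1) gives

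$$\sum_{r=1}^m\big[g(\mathcal K)-g(\mathcal K\setminus\mathcal S_r)\big]\le g(\mathcal K).$$

For some $r$, silencing $\mathcal S_r$ therefore costs at most a fraction $1/m$. Putting these users in reserve instead can only increase the rate. In the iteration with this tuple, this $r$, and the correct classes, the optimum of (P2) is at least

$$\frac m{m+1}\Big(1-\frac1m\Big)^2R^\star\ge\Big(1-\frac3m\Big)R^\star .$$

By (4), the computed solution has value at least $(1-4/m)R^\star$.

*3) Few users are split.* Multiply each nonzero block $(\mathbf U_{ikj})_j$ by a variable $y_{ik}\ge0$. Require that each user's total trace and each $\mathbf X_j$ stay unchanged. If $K'$ users have a nonzero block, these are $K'+mN_B^2$ real linear equations, and $y\equiv1$ solves them.

Compute a basic feasible solution. It has at most $K'+mN_B^2$ positive entries, at least one for each of the $K'$ users. Hence at most $mN_B^2$ users are split. A selected user has at most one block, so it is unchanged and is not split.

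*4) Silencing is cheap.* Let $\mathcal D$ be the set of split users and $\mathbf Y=\sum_{i\in\mathcal S_r}\mathbf Y_i$. After $\mathcal D$ is silenced, each $\mathbf X_j$ still dominates $\mathbf Y$. By (1), concavity with $C\ge1$, and (5), the loss in $\Phi(\mathbf X_j)$ is at most

$$\sum_{i\in\mathcal D}\big[\Phi(\mathbf Y+C\mathbf Y_i)-\Phi(\mathbf Y)\big]\le C\sum_{i\in\mathcal D}\big[\Phi(\mathbf Y+\mathbf Y_i)-\Phi(\mathbf Y)\big]\le\frac{mN_B^2CF}q=\frac Fm .$$

The rate loss is thus at most $F/(m+1)\le R^\star/m$. This leaves at least $(1-5/m)R^\star\ge(1-\epsilon)R^\star$.

*5) Complexity.* A tuple has $mN_P^2$ real parameters, each of magnitude at most $P_A$. The number of iterations is therefore at most

$$m^{mq+1}\big(6m(m+1)N_P^2+1\big)^{mN_P^2}=2^{\operatorname{poly}(N_P,N_B,1/\epsilon)} .$$

The free variables of (P2) range over a product of sets defined by semidefiniteness and one trace bound. This convex body has explicit inner and outer balls and a polynomial-time separation routine. The objective and its gradient can be evaluated in polynomial time. Its Lipschitz constant and $1/F$ are at most exponential in a polynomial of $m$ and the input length. Under these conditions, the ellipsoid method returns a rational feasible point of the required accuracy in polynomial time [14]. The other steps are linear programming and comparisons of rational determinants or their products. ∎

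## Appendix D: Proof of Lemma 2

With one BS antenna, each user beamforms along its uplink channel, and we can write (2) in terms of received energy. Dualize these constraints and maximize over the powers and the PB covariance in each phase. The result is linear in $(\delta_j)$, so strong duality gives

$$R_\pi=\min_{\boldsymbol\mu\ge\mathbf 0}\ \max_{1\le j\le K+1}\Big\{\max_{i<j}\varphi(\mu_i)+\Big\|\sum_{i\ge j}\mu_i\bar{\mathbf A}_i\Big\|\Big\}, \tag{6}$$

where an empty maximum is zero.

Suppose $\|\mathbf M_1\|\le w$, and take $\mu_i=\chi(w-\|\mathbf M_{i+1}\|)$. For $i<j$, we have $\varphi(\mu_i)=w-\|\mathbf M_{i+1}\|\le w-\|\mathbf M_j\|$. Hence every term in (6) is at most $w$.

Conversely, let $\boldsymbol\mu$ make every term at most $w$, and put $\mathbf M_j'=\sum_{i\ge j}\mu_i\bar{\mathbf A}_i$. Term $j+1$ gives $\mu_j\ge\chi(w-\|\mathbf M'_{j+1}\|)$. Since $\chi$ is nonincreasing, downward induction yields $\mathbf M_j'\succeq\mathbf M_j$. Term 1 then gives $\|\mathbf M_1\|\le w$. ∎

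## Appendix E: Proof of Theorem 3

Throughout, $P_A=P_P=\eta_i=1$. In parts (a) and (b), $\|\mathbf H_i\|=1$. We say that (3) *processes* the users in reverse order of their EH durations, and we call the factor $\chi(\cdot)$ a user's *weight*.

### 1) Part (a)

We reduce from the NP-complete Partition problem [15]. Divide the given positive integers by their sum $T$ to obtain numbers $a_i$. Either some subset has sum $1/2$, or every subset sum differs from $1/2$ by at least $1/(2T)$.

*Constants.* For a large integer $w$, put $\psi(x)=\chi(w-x)$ and $\psi_0=\psi(0)\le e^{-w}$. For $x<w$, we have $\psi'=\psi/(1-\psi)$ and $\psi''=\psi/(1-\psi)^3$. Let $\lambda=w-\varphi(1/2)$, so that $\psi(\lambda)=1/2$ and $\psi'(\lambda)=1$. Define

$$\gamma=\frac\lambda{\psi_0},\qquad u=\gamma\psi'(0)=\frac\lambda{1-\psi_0},\qquad\kappa=\frac{1/2-\psi_0}{u\psi_0},$$

$$\alpha=\frac{1-\kappa\psi'(0)}4,\qquad\theta=\alpha-\frac{\gamma\psi''(0)\kappa^2\psi_0^2}2 .$$

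As $w\to\infty$, we have $\kappa\to\infty$ and $\kappa\psi_0\sim1/(2u)\to0$, so $\theta\to1/4$. Since $\psi'/\psi\le2$ on $[0,\lambda]$, we also have $\gamma\psi(2w\psi_0)\le\lambda e^{4w\psi_0}=\lambda+o(1)$. Fix $w$ such that

$$\kappa>1,\qquad\theta>0,\qquad2w\psi_0<\lambda,\qquad\gamma\psi(2w\psi_0)<w .$$

*Network.* Put $P(\mathcal T)=\sum_{i<k;\ i,k\in\mathcal T}a_ia_k$, and let $P$ be its value on all items. Let $\sigma$ be a sufficiently small constant times $T^{-2}$, and set

$$c_i=\frac{\theta a_i-\alpha a_i^2}{u\psi_0},\qquad\lambda^*=\lambda+\frac\sigma2+\sigma^2\Big(\frac P2+\frac\theta4-\frac\theta{8T^2}\Big),\qquad\zeta=\frac w{\psi(\lambda^*)}=2w+O(\sigma).$$

The matrices $\mathbf A_i$ are:

- $\operatorname{diag}(\gamma,0,0)$ for one *strong* user;
- $\operatorname{diag}(0,0,\zeta)$ for one *test* user;
- $\sigma\operatorname{diag}(a_i,\ \kappa a_i+\sigma c_i,\ 0)$ for item $i$.

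All have rank at most two. The error terms below are uniform in the instance, because $\sum a_i=1$ and $|c_i|=O(a_i)$.

*Analysis.* Suppose the test user is processed before the strong user. The three diagonal entries of $\mathbf M_1$ are then at most $\gamma\psi(2w\psi_0)+O(\sigma)$, $O(\sigma)$, and $2w\psi_0+O(\sigma)$. So $R_\pi\le w$.

Otherwise, the first entry ends at $\lambda+O(\sigma)<w$ and the second at $O(\sigma)$. The third is $\zeta\psi(\ell)$, where $\ell$ is the first entry when the test user is processed. By Lemma 2, $R_\pi>w$ exactly when $\ell>\lambda^*$.

Let $\mathcal T$ be the set of items processed before the strong user. Write $x=\sum_{\mathcal T}a_i$ and $c(\mathcal T)=\sum_{\mathcal T}c_i$. While these items are processed, the second entry is the largest. Afterwards, the first two entries are

$$z=\sigma\psi_0x+\sigma^2\psi_0\psi'(0)\kappa P(\mathcal T)+O(\sigma^3),\qquad y=\kappa z+\sigma^2\psi_0c(\mathcal T)+O(\sigma^3).$$

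Since $\psi_0(1+u\kappa)=1/2$, the strong user raises the first entry to

$$z+\gamma\psi(y)=\lambda+\frac{\sigma x}2+\sigma^2\Big[\frac{\kappa\psi'(0)}2P(\mathcal T)+u\psi_0c(\mathcal T)+(\alpha-\theta)x^2\Big]+O(\sigma^3).$$

If some item is processed after the test user, then $\ell\le\lambda+\frac\sigma2(1-\frac1T)+O(\sigma^2)<\lambda^*$. If none is, the remaining items add

$$\frac{\sigma(1-x)}2+\frac{\sigma^2}2\big(P-P(\mathcal T)\big)+O(\sigma^3).$$

Using $2P(\mathcal T)=x^2-\sum_{\mathcal T}a_i^2$, the total coefficient of $\sigma^2$ becomes $P/2+\theta x(1-x)$. Therefore

$$\ell-\lambda^*=\theta\sigma^2\Big[\frac1{8T^2}-\Big(x-\frac12\Big)^2\Big]+O(\sigma^3).$$

By the choice of $\sigma$, we have $R^\star>w$ if and only if a partition exists.

Finally, replace each nonzero diagonal entry by the square of a rational number, with relative error at most $\sigma^3$. This takes polynomial time and gives rational $2\times3$ channels. It moves $\ell$ and its threshold by only $O(\sigma^3)$, so the equivalence persists.

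### 2) Part (b)

For parts (b) and (c), we use the fact that approximating the maximum cut $\mathrm{MC}$ of a cubic graph within some constant factor is NP-hard [16], [17]. On $n$ vertices, $\mathrm{MC}\ge3n/4$. Hence it is NP-hard to estimate $\mathrm{MC}/n$ within some additive constant.

It therefore suffices, for any fixed accuracy, to construct a network for which $R^\star$ is bounded by a constant and a fixed affine function of $R^\star$ approximates $\mathrm{MC}/n$ to that accuracy.

*Network.* By taking disjoint copies of the graph, assume that $n$ is a square. The PB has coordinates $\mathbf e_0$, $\mathbf e_1$, and one coordinate per edge. Let $\mathbf b_v$ be the column of vertex $v$ in an oriented edge–vertex incidence matrix. Fix a large integer $L$ and a rational $\beta$ with $|(e-1)^2\beta^2-1|\le L^{-4}$.

One strong user has matrix $\mathbf e_0\mathbf e_0^H$. The weak users have matrices $\sigma\mathbf D_i$, where $\sigma$ is a small rational square. There are two weak users per vertex and one *anchor*:

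$$\mathbf D_{v,\pm}=\frac1n\mathbf d_{v,\pm}\mathbf d_{v,\pm}^H,\qquad\mathbf d_{v,\pm}=\beta\mathbf e_0+\mathbf e_1\pm L\sqrt n\,\mathbf b_v,\qquad\mathbf D_*=L^4\mathbf e_1\mathbf e_1^H .$$

All channels are rational row vectors. Since $\|\sum_v\mathbf b_v\mathbf b_v^H\|\le6$, the norm of $\mathbf D=\sum_i\mathbf D_i$ is bounded in terms of $L$ alone.

*Expansion in $\sigma$.* Let $\mathcal T$ be the set of weak users processed before the strong user, and let $\mathbf D_{\mathcal T}=\sum_{\mathcal T}\mathbf D_i$. Apply (3) with $w=1/e+\sigma\omega$, where $\omega$ is bounded. Note that $\chi(1/e)=1/e$ and $\chi'(1/e)=-1/(e-1)$. The users in $\mathcal T$ have weights $1/e+O(\sigma)$, and the strong user has weight

$$\nu=\frac1e-\frac\sigma{e-1}\Big(\omega-\frac{\|\mathbf D_{\mathcal T}\|}e\Big)+O(\sigma^2).$$

All later weights are $1-o(1)$. First-order perturbation of the simple top eigenvalue of $\nu\mathbf e_0\mathbf e_0^H$ gives

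$$\|\mathbf M_1\|=\nu+\sigma\,\mathbf e_0^H\big(\mathbf D-(1-\tfrac1e)\mathbf D_{\mathcal T}\big)\mathbf e_0+o(\sigma)=w+\frac{\sigma e}{e-1}\big(\Psi(\mathcal T)-\omega\big)+o(\sigma),$$

where

$$\Psi(\mathcal T)=(1-\tfrac1e)\,\mathbf e_0^H\mathbf D\mathbf e_0+e^{-2}\big(\|\mathbf D_{\mathcal T}\|-(e-1)^2\,\mathbf e_0^H\mathbf D_{\mathcal T}\mathbf e_0\big).$$

For fixed $L$, these errors are uniform over graphs and orders. Every set $\mathcal T$ arises from some order, so Lemma 2 yields

$$R^\star=1/e+\sigma\max_{\mathcal T}\Psi(\mathcal T)+o(\sigma).$$

*Maximization over $\mathcal T$.* Adding the anchor to $\mathcal T$ cannot decrease $\Psi$, so we include it. Let $\mathcal T$ contain $xn$ vertex users, where $0\le x\le2$. Put

$$s_v=1_{\{(v,+)\in\mathcal T\}}-1_{\{(v,-)\in\mathcal T\}},\qquad h(\mathbf s)=\frac1n\sum_{\text{edges }uv}(s_u-s_v)^2\le6 .$$

With respect to $\mathbf e_1$ and its orthogonal complement,

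$$\mathbf D_{\mathcal T}=\begin{bmatrix}L^4+x&\mathbf y^H\\\mathbf y&\mathbf F\end{bmatrix},\qquad\|\mathbf y\|^2=\beta^2x^2+L^2h(\mathbf s),\qquad\mathbf 0\preceq\mathbf F\preceq12L^2\mathbf I .$$

Thus $\|\mathbf D_{\mathcal T}\|=L^4+O(L)$, and the eigenvalue equation gives

$$\|\mathbf D_{\mathcal T}\|-L^4-x=\mathbf y^H(\|\mathbf D_{\mathcal T}\|\mathbf I-\mathbf F)^{-1}\mathbf y=L^{-2}h(\mathbf s)+O(L^{-4}).$$

Also, $(e-1)^2\mathbf e_0^H\mathbf D_{\mathcal T}\mathbf e_0=x+O(L^{-4})$ and $\mathbf e_0^H\mathbf D\mathbf e_0=2\beta^2$. By convexity, the maximum of $h$ over $\{-1,0,1\}^n$ is attained at a sign vector, so it equals $4\,\mathrm{MC}/n$. Hence

$$R^\star=c(L,\sigma)+\frac\sigma{e^2L^2}\Big(\frac{4\,\mathrm{MC}}n+O(L^{-2})\Big)+o(\sigma),$$

where $c(L,\sigma)$ does not depend on the graph. Fixing first $L$ large and then $\sigma$ small completes the reduction.

### 3) Part (c)

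Here $\mathbf G_i=1$ and the PB may transmit throughout the frame. The only constraints on the power $p_i(t)$ of user $i$ are that it vanishes before $\tau_i$ and that $\int p_i\le\tau_i$.

*A pair with two optimal states.* Consider two users whose uplink vectors have Gram matrix $\boldsymbol\Gamma=\begin{bmatrix}4&1\\1&4\end{bmatrix}$. Their instantaneous rate is

$$r(\mathbf p)=\log\big((1+4p_1)(1+4p_2)-p_1p_2\big).$$

It is strictly concave, being $\Phi$ composed with an injective linear map. Let $\rho$ be the optimal rate of the pair, and consider the order $\tau_1\le\tau_2$. Strong duality gives multipliers with

$$\rho=\max\{\mu_1+\mu_2,\ \mu_2+F_1,\ F_{12}\},$$

$$F_1=\max_{p\ge0}\{r(p,0)-\mu_1p\},\qquad F_{12}=\max_{\mathbf p\ge\mathbf 0}\{r(\mathbf p)-\boldsymbol\mu^T\mathbf p\}.$$

Finiteness forces $\mu_1,\mu_2>0$. The two maximizers, $a$ and $(b_1,b_2)$, are unique. Every schedule in this order satisfies

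$$\rho-R=\sum_i\mu_i\Big(\tau_i-\int p_i\Big)+\int_0^1\Big[\rho-\sum_{i:\tau_i>t}\mu_i-r(\mathbf p(t))+\boldsymbol\mu^T\mathbf p(t)\Big]dt, \tag{7}$$

where the energy terms and the integrand are nonnegative.

Outside any neighborhood of its unique maximizer, each of the two concave functions falls at least linearly with distance. Along any sequence of schedules with $R\to\rho$, (7) therefore shows that the energy slacks tend to zero. So do the $L^1$ distances of $\mathbf p$ from $(a,0)$ in phase 2 and from $(b_1,b_2)$ in phase 3. Every limit point of the durations then solves

$$b_2(1-\tau_2)=\tau_2,\qquad a(\tau_2-\tau_1)+b_1(1-\tau_2)=\tau_1 .$$

This system has exactly one solution. Hence there is a unique optimal power profile $\mathbf p^+$, and all such sequences converge to it in $L^1$.

Its durations differ. Otherwise, $\rho>0$ gives $0<\tau_1=\tau_2<1$ and $b_1=b_2=b>0$, and stationarity gives $\mu_1=\mu_2$. By (7), $\rho=2\mu_1=F_{12}$, and so $2F_1\le F_{12}$. This contradicts $r(b,b)<2r(b,0)$. Since $\int p_i^+=\tau_i$, the profile $\mathbf p^-$ obtained by exchanging the users differs from $\mathbf p^+$. By symmetry, it plays the same role for the opposite order.

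With $\mathbf P=\operatorname{diag}(\mathbf p)$, define

$$\mathbf Z(\mathbf p)=\mathbf P^{1/2}(\mathbf I+\mathbf P^{1/2}\boldsymbol\Gamma\mathbf P^{1/2})^{-1}\mathbf P^{1/2}.$$

This map is continuous and satisfies $\mathbf 0\preceq\mathbf Z\preceq\boldsymbol\Gamma^{-1}\preceq\mathbf I/3$. It is injective, because $\mathbf P=\mathbf Z(\mathbf I-\boldsymbol\Gamma\mathbf Z)^{-1}$.

Use the inner product $\langle\mathbf Z,\mathbf Z'\rangle=\int_0^1\operatorname{tr}(\mathbf Z\mathbf Z')\,dt$. All profiles $\mathbf Z(\mathbf p(t))$ then have norms and mutual distances at most 1. The profiles $\mathbf Z^\pm=\mathbf Z(\mathbf p^\pm)$ are distinct and have the same squared norm $z$, so

$$\Delta\triangleq z-\langle\mathbf Z^+,\mathbf Z^-\rangle>0 .$$

By the convergence above and the boundedness of $\mathbf Z$, for each $\theta>0$ there is $c_\theta>0$ with the following property. If a schedule of the pair has rate above $\rho-c_\theta$, then its $\mathbf Z$ is within distance $\theta$ of $\mathbf Z^+$ or $\mathbf Z^-$.

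*Network.* Give each vertex $v$ two users $(v,k)$, $k=1,2$, with uplink vectors

$$\mathbf h_{v,k}=\mathbf e_v+\sum_{\text{edges }f\ni v}\big(\sqrt{1-s}\;\mathbf e_{v,f,k}+\sqrt s\;\mathbf e_{f,k}\big).$$

The $10n$ vectors $\mathbf e$ are distinct coordinate vectors. We choose $s\in(0,1/2]$ with both square roots rational, and such $s$ can be arbitrarily small. The Gram matrix is $\mathbf I_n\otimes\boldsymbol\Gamma+s\,\mathbf J\otimes\mathbf I_2$, where $\mathbf J$ is the adjacency matrix.

Let $\mathbf p_v$ be the powers of pair $v$, let $\mathbf Z_v=\mathbf Z(\mathbf p_v)$, and let $\bar{\mathbf Z}$ be block diagonal with blocks $\mathbf Z_v$. Factoring the determinant gives the instantaneous rate

$$\sum_vr(\mathbf p_v)+\log|\mathbf I+s\mathbf T|,\qquad\mathbf T=\bar{\mathbf Z}^{1/2}(\mathbf J\otimes\mathbf I_2)\bar{\mathbf Z}^{1/2}.$$

Here $\|\mathbf T\|\le1$, $\operatorname{tr}\mathbf T=0$, and $\operatorname{tr}\mathbf T^2=2\sum_{\text{edges }uv}\operatorname{tr}(\mathbf Z_u\mathbf Z_v)$. For $|x|\le1/2$, we have $|\log(1+x)-x+x^2/2|\le|x|^3$. With $R_v=\int r(\mathbf p_v)\,dt\le\rho$, it follows that

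$$\Big|R-\sum_vR_v+s^2\sum_{\text{edges }uv}\langle\mathbf Z_u,\mathbf Z_v\rangle\Big|\le2ns^3 . \tag{8}$$

Replace each $\mathbf Z_v$ by the nearer of $\mathbf Z^\pm$, at distance $d_v\le1$. This defines a cut. The edge sum changes by at most $3\sum_vd_v$, and becomes $3nz/2$ minus $\Delta$ times the size of the cut.

If $3s^2\le c_\theta$, then $R_v+3s^2d_v\le\rho+3s^2\theta$ for every $v$, since either $d_v\le\theta$ or $R_v\le\rho-c_\theta$. Together with (8), this bounds $R^\star$ from above. Assigning $\mathbf p^\pm$ according to a maximum cut bounds it from below. We obtain

$$\Big|\frac{R^\star}n-\rho+\frac32s^2z-s^2\Delta\,\frac{\mathrm{MC}}n\Big|\le s^2(3\theta+2s).$$

Fixing first $\theta$ and then $s$ sufficiently small completes the reduction. ∎

## Appendix F: Proof of Theorem 4

Suppose that an order has $\gamma_j=b>a=\gamma_{j+1}$. Put $w=R_\pi>0$ and $\psi(x)=\chi(w-x)$. The recursion (3) is now scalar, and Lemma 2 with continuity in $w$ gives $M_1=w$.

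Let $x=M_{j+2}$. Exchanging users $j$ and $j+1$ changes $M_j$ by

$$a\big[\psi(x+b\psi(x))-\psi(x)\big]-b\big[\psi(x+a\psi(x))-\psi(x)\big].$$

This is positive, because $\psi$ is strictly convex on $[0,w]$ and $x+b\psi(x)\le M_j\le w$. Each remaining step of (3) is strictly increasing, so the new order has $M_1>w$. By Lemma 2, its rate exceeds $w$. Every optimal order is therefore sorted, and all sorted orders have the same rate.

It remains to show that TDMA attains $R_\pi$ for every order. Keep the PB on throughout, and keep the total received power profile of an optimal schedule. Reassign this profile so that user 1 spends its energy first, then user 2, and so on. Before time $\tau_i$, only the energy of users $1,\dots,i-1$ was spent in the original schedule. So user $i$ can start no earlier than $\tau_i$, and it harvests at least as much as before. This is a TDMA schedule with the same order and rate. ∎
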